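# Number of Group Tests Required by the Weight Decision Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $t$ elements is examined by non-adaptive disjunctive tests in order to decide whether it contains at most $s$ or at least $s+c$ defectives, where $s\ge2$ and $1\le c\le s$. The weight decision rule of D'yachkov, Polyanskii, Shchukin and Vorobyev compares the number of positive tests with a threshold. We ask how many tests this rule needs when the testing matrix and the threshold are chosen optimally. For zero error and $t\ge s^{10}$, the answer is $\Theta(s^3c^{-2}\ln t)$, whereas an unrestricted rule needs only $O(s^2c^{-1}\ln t)$ tests. In particular, the rate of threshold disjunctive $s$-codes is $\Theta(s^{-3})$. For error probability $\varepsilon\le s^{-20s}$ and $t\ge s^{10}$, the answer is $\Theta\big((s/c)^2\min\{\ln\frac1\varepsilon,\ s\ln t\}\big)$. For all $t\ge8s$ and $\varepsilon\le s^{-16}$, we determine it up to a factor $O(\ln s)$.

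## I. Introduction

A group test is applied to a subset of a population and is positive when the subset contains a defective element. Sometimes one only wants to know whether the defectives are few or many. D'yachkov, Polyanskii, Shchukin and Vorobyev [1] proposed a very simple decoder for this purpose: count the positive tests and compare the count with a threshold. They called it the *weight decision rule*.

The rule ignores which tests are positive. It is natural to ask how much this costs, and whether a well-designed matrix can make up for the loss.

### A. Related work

In [1] it is shown that, with a random matrix, the weight rule separates $s$ from $s+c$ defectives with error probability $\varepsilon$ using $O((s/c)^2\ln\frac1\varepsilon)$ tests. The converse proved there has order $(s/c)\ln\frac1\varepsilon$ for large $t$, and it applies to every decision rule.

Matrices for which the weight rule never errs, with $c=1$, were introduced in [2] as *threshold disjunctive codes*. Random coding bounds on their rate and on the error exponent of the rule are given in [2], [3]. The only converse for these codes that we know of comes from the fact that they are disjunctive codes [4], [5].

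Estimation of the number of defectives within a factor bounded away from $1$ is studied in [7] for deterministic algorithms and in [8] for randomized ones. The lower bounds in those papers also concern unrestricted decoders. We know of no earlier converse that uses the form of the weight rule.

### B. Our contribution

We prove lower bounds for the weight rule that hold for every matrix and every threshold. The main one says that zero error requires $\Omega(s^3c^{-2}\ln t)$ tests when $t\ge s^{10}$, which matches random coding. For $c=1$ it improves the previous bound $\Omega(s^2\ln t/\ln s)$ by a factor of $s\ln s$. We also show that the bound of [1] is order-optimal for its rule in two ranges of positive error probability.

The main proof combines a density increment argument with Welch's moment inequality [9]. A single application of such an inequality typically loses a logarithmic factor, as in Alon's rank bound [10]. We avoid this loss by choosing the defectives in many rounds, each of which shrinks the pool of candidates only a little.

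### C. Application

The vector of test results is a Bloom filter of the defective set, and its weight is the statistic used in linear counting [11]. Our theorems therefore bound the length of any filter, with arbitrary hash functions, whose number of ones separates two close cardinalities.

### D. Outline

Section II describes the model and Section III recalls the known bounds. The new results are stated in Section IV and proved in Section V. Section VI lists what remains open.

## II. Problem setup

### A. Notation

Throughout the paper, $s\ge2$, $1\le c\le s$ and $t\ge8s$ are integers. All constants, including those in $O$, $\Omega$ and $\Theta$, are absolute. We write $w_+=\max\{w,0\}$, $w_-=(-w)_+$ and $\ln\frac10=\infty$.

### B. Non-adaptive group testing model

A testing matrix is a binary $(N\times t)$-matrix $X$ with entries $x_i(a)$. Test $i$ contains element $a$ if $x_i(a)=1$. For $\mathcal S\subseteq[t]$, the response vector $\mathbf x(\mathcal S)$ is the Boolean sum of the columns indexed by $\mathcal S$. Let $Z(\mathcal S)$ be the set of negative tests, and put
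$$U(\mathcal S)\triangleq|Z(\mathcal S)|=N-|\mathbf x(\mathcal S)|.$$

### C. Hypothesis testing model

The hypotheses are $H_0:|\mathcal S|\le s$ and $H_1:|\mathcal S|\ge s+c$. The weight rule with integer threshold $T$ accepts $H_0$ if and only if $|\mathbf x(\mathcal S)|\le T$. With $\theta\triangleq N-T$, this condition reads $U(\mathcal S)\ge\theta$.

**Definition 1.** Let $\mathcal S_k$ be a uniformly random $k$-subset of $[t]$, and put
$$\varepsilon(X,T)\triangleq\max\big\{\Pr\{U(\mathcal S_s)<\theta\},\ \Pr\{U(\mathcal S_{s+c})\ge\theta\}\big\}.$$
Denote by $N_W(t,s,c,\varepsilon)$ the least $N$ for which some $X$ and $T$ satisfy $\varepsilon(X,T)\le\varepsilon$.

By [1, Proposition 4], $\varepsilon(X,T)$ is the universal error probability of the rule. Since $U$ is monotone, $\varepsilon(X,T)=0$ means that
$$U(\mathcal S)\ge\theta\ \text{ for }|\mathcal S|\le s,\qquad U(\mathcal S)\le\theta-1\ \text{ for }|\mathcal S|\ge s+c.\tag{1}$$

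For $c=1$, such a matrix is a threshold disjunctive $s$-code [2]. The rate $R_{\rm Thr}(s)$ is the largest asymptotic value of $(\log_2t)/N$ attained by these codes, optimized over the threshold.

## III. Related Results

Consider a matrix whose entries are independent and equal to $1$ with probability $1/s$. A given test misses a given $s$-set and meets a given disjoint $c$-set with probability
$$(1-1/s)^s-(1-1/s)^{s+c}\ge\frac{c}{8s}.\tag{2}$$

### A. Zero error with an unrestricted rule

By (2) and a union bound, $O(s^2c^{-1}\ln t)$ tests suffice for the response of every $s$-set to cover fewer than $s+c$ columns. Such matrices are the list-decoding disjunctive codes of [6]. Counting the covered columns then decides between $H_0$ and $H_1$ without error.

For $c=1$, zero-error testing is equivalent to using a disjunctive $s$-code [1, Proposition 1]. Such a code has length $\Omega(s^2\ln t/\ln s)$ as $t\to\infty$ [5].

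### B. Random coding for the weight rule

The next statement is the random coding argument of [1]–[3], in the form that we need.

**Proposition 1.** *For $0\le\varepsilon\le1/2$, we have $N_W(t,s,c,\varepsilon)=O(Q)$, where*
$$Q\triangleq\min\Big\{t,\ \frac{s^2}{c^2}\ln\frac1\varepsilon,\ \frac{s^3}{c^2}\ln t\Big\}.$$

*Proof.* The identity matrix gives $N_W\le t$. For the random matrix above, place the threshold midway between the two mean weights. By (2) and Hoeffding's inequality, the sum of the two error probabilities has expectation at most $2\exp(-Nc^2/(128s^2))$. Finally,  an error probability smaller than $t^{-2s}$ equals zero. ∎

## IV. Main Results

### A. Zero error

**Theorem 1.** *If $t\ge s^{10}$, then*
$$N_W(t,s,c,0)=\Theta\Big(\frac{s^3}{c^2}\ln t\Big).$$

**Corollary 1.** *The rate of threshold disjunctive $s$-codes is $R_{\rm Thr}(s)=\Theta(s^{-3})$.*

**Remark 1.** By Section III-A, in this range the weight rule needs $\Omega(s/c)$ times as many tests as the best zero-error rule.

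### B. Small error probability

**Theorem 2.** *If $t\ge s^{10}$ and $0\le\varepsilon\le s^{-20s}$, then*
$$N_W(t,s,c,\varepsilon)=\Theta\Big(\frac{s^2}{c^2}\min\Big\{\ln\frac1\varepsilon,\ s\ln t\Big\}\Big).$$

**Remark 2.** Theorem 2 covers the regime in which $s$ is fixed, $t\to\infty$ and $\varepsilon\to0$. For $c=1$ and code rates above a sufficiently large multiple of $s^{-3}$, it shows that the error exponent of the weight rule is $O(s^{-2})$. Hence the achievable exponent $(1+o(1))\log_2e/(4s^2)$ of [3] has the right order.

### C. Small populations and moderate error probability

**Theorem 3.** *If $t\ge8s$ and $0\le\varepsilon\le s^{-16}$, then*
$$N_W(t,s,c,\varepsilon)=\Omega\Big(\min\Big\{t,\ \frac{s^2}{c^2}\ln\frac1\varepsilon,\ \frac{s^3}{c^2}\Big\}\Big).$$

In particular, for zero error and $8s\le t\le s^3/c^2$, the weight rule can save at most a constant factor over individual testing. Comparing the three theorems with Proposition 1 gives the following summary.

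**Corollary 2.** *Let $t\ge8s$ and $0\le\varepsilon\le s^{-16}$. Then $N_W=O(Q)$ and $N_W=\Omega(Q/\ln s)$. Moreover, $N_W=\Theta(Q)$ in each of the following cases:*

*(a) $t\ge s^{10}$ and $\varepsilon\le s^{-20s}$;*

*(b) $t\le s^3/c^2$;*

*(c) $\varepsilon\ge e^{-s}$.*

## V. Proofs of Main Results

All upper bounds follow from Proposition 1, so only the lower bounds need proof.

### A. A moment inequality

The following lemma is classical; see Welch [9].

**Lemma 1.** *Let $K(a,b)=\langle v_a,v_b\rangle$ for a finite family of vectors $v_a\in\mathbb R^N$. Let $a,b$ be independent and identically distributed. For every integer $m\ge1$,*
$$\mathbb E K(a,b)^m\ge0,\qquad \mathbb EK(a,b)^{2m}\ge\frac{\big(\mathbb EK(a,a)^m\big)^2}{\binom{N+m-1}{m}}.$$

*Proof.* The first expectation equals $\|\mathbb Ev_a^{\otimes m}\|^2$. The operator $S=\mathbb E\,v_a^{\otimes m}(v_a^{\otimes m})^{\mathsf T}$ has rank at most $\binom{N+m-1}m$. Also, $\operatorname{tr}S=\mathbb EK(a,a)^m$ and $\operatorname{tr}S^2=\mathbb EK(a,b)^{2m}$. Apply the Cauchy–Schwarz inequality to the eigenvalues of $S$. ∎

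### B. Proof of Theorem 1

Let $X$ satisfy (1). The response of an $s$-set covers fewer than $s+c$ columns, so
$$2^N\ge\binom ts\Big/\binom{s+c-1}s\ge\Big(\frac t{2s}\Big)^s.$$
This proves the theorem for bounded $s$. We may therefore assume that $s$ exceeds a large absolute constant and that $N\le s^3\ln t$. Since $s\le t^{1/10}$, we then have
$$16cN\le t^{1/2},\qquad 4s^2N<\tfrac12t^{3/5}.\tag{3}$$

#### Step 1: An extremal configuration

For a nonempty $D\subseteq[t]$, let $p_i(D)$ be the fraction of $D$ contained in test $i$. For $B\subseteq[t]$ and real $n\ge1$, put
$$u(B,D,n)\triangleq\sum_{i\in Z(B)}(1-p_i(D))^n.$$
For integer $n$, this is the expected number of negative tests when $n$ independent uniform elements of $D$ are added to $B$.

Call $(B,D,z)$ a *configuration* if $|B|\le s/2$, $0\le z\le8c$ and
$$u(B,D,s-|B|+z)\ge\theta-\frac z{16c}.$$
Informally, it describes sets with $z$ surplus elements that still look like $s$-sets to the rule. Its *score* is
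$$z-\kappa|B|-\alpha\ln\frac t{|D|},\qquad\text{where}\quad\kappa\triangleq\frac{32c}s,\quad\alpha\triangleq\frac{20c}{\ln t}.$$

By (1), $(\emptyset,[t],0)$ is a configuration, and its score is $0$. By compactness, some configuration $(B,D,z)$ has maximal score. Fix it, and write $n=s-|B|+z$ and $p_i=p_i(D)$. Its score is nonnegative, so
$$|B|\le s/4,\qquad|D|\ge t^{3/5}.$$

We claim that $z<c$. Otherwise, add to $B$ a sample of $s+c-|B|\le n$ independent uniform elements of $D$. The resulting set has size $s+c$ except with probability at most $4s^2/|D|$. By (1) and (3),
$$u(B,D,n)\le\theta-1+\frac{4s^2N}{|D|}<\theta-\frac12,$$
which contradicts the definition of a configuration. Thus $z<c$ and $3s/4\le n\le2s$.

#### Step 2: Consequences of maximality

Unless stated otherwise, $a$ and $b$ are independent and uniform in $D$. Let $\beta=(b_1,\dots,b_j)\in D^j$ with $j\le s/96$, and put $Z_\beta=Z(B\cup\{b_1,\dots,b_j\})$. Define
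$$u_\beta\triangleq\sum_{i\in Z_\beta}(1-p_i)^{n-j},\qquad \Delta_\beta\triangleq\sum_{i\in Z_\beta}(1-p_i)^{n-j-1}p_i,$$
$$L_\beta(a)\triangleq\sum_{i\in Z_\beta}(1-p_i)^{n-j-1}\big(p_i-x_i(a)\big),$$
$$K_\beta(a,b)\triangleq\sum_{i\in Z_\beta}(1-p_i)^{n-j-2}\big(p_i-x_i(a)\big)\big(p_i-x_i(b)\big).$$
We omit the subscript when $\beta$ is empty. The number $\Delta_\beta$ measures how many new positive tests one more element contributes on average, and $L_\beta(a)$ is the amount by which $a$ falls short of this average.

The kernel $K_\beta$ has the form required in Lemma 1, and $L_\beta(a)\le\Delta_\beta$. Write $\beta b$ for $\beta$ followed by $b$. Passing from $Z_\beta$ to $Z_{\beta b}$ multiplies the $i$th summand by $1-x_i(b)$. This gives
$$u_{\beta b}=u_\beta+L_\beta(b),\qquad L_{\beta b}(a)=L_\beta(a)+K_\beta(a,b),\tag{4}$$
$$\mathbb E_bL_\beta(b)=\mathbb E_bK_\beta(a,b)=0,\qquad\mathbb E_b\Delta_{\beta b}=\Delta_\beta.\tag{5}$$
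Since $L_{\beta b}(b)=\Delta_{\beta b}$, we also have
$$K_\beta(b,b)=\Delta_{\beta b}-L_\beta(b).\tag{6}$$

Call $\beta$ *admissible* if its entries are distinct and lie outside $B$.

**Lemma 2.** *We have $\Delta>1/(16c)$ and $L(a)\ge-\alpha\Delta/n$ for all $a\in D$. Every $\beta$ of length $j\le s/96$ satisfies*
$$\Delta_\beta\le t^{j/s}\Delta.\tag{7}$$
*If $\beta$ is also admissible and $0\le w\le\frac13\ln t$, then*
$$\Pr_a\Big\{L_\beta(a)+\frac{u_\beta-u}{n-j}\ge\frac{(\kappa j+\alpha w)\Delta_\beta}{n-j}\Big\}\le e^{-w}.\tag{8}$$

*Proof.* Let $\beta$ be admissible and put $r=n-j$. Suppose that a nonempty $D'\subseteq D$ and a number $h$ satisfy
$$\kappa j+\alpha\ln\frac{|D|}{|D'|}<h\le7c.\tag{9}$$
The triple $(B\cup\beta,D',z+h)$ has a larger score than $(B,D,z)$, so it is not a configuration. Since $|B\cup\beta|\le s/2$ and $z+h\le8c$, it follows that
$$u(B\cup\beta,D',r+h)<\theta-\frac{z+h}{16c}\le u-\frac h{16c}.$$

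For $p,p'\in[0,1]$, Bernoulli's inequality and the convexity of $y\mapsto(1-y)_+^r$ give
$$(1-p')^{r+h}\ge\Big(1-\frac{r+h}rp'\Big)_+^r\ge(1-p)^r+(1-p)^{r-1}\big(rp-(r+h)p'\big).$$
Take $p=p_i$ and $p'=p_i(D')$, and sum over $i\in Z_\beta$. We obtain
$$u_\beta-u+\frac{r+h}{|D'|}\sum_{a\in D'}L_\beta(a)<h\Big(\Delta_\beta-\frac1{16c}\Big).\tag{10}$$

With $j=0$ and $D'=D$, inequality (10) gives $\Delta>1/(16c)$. With $j=0$, $D'=D\setminus\{a\}$ and $h=\alpha/(|D|-1)$, it gives $L(a)\ge-\alpha\Delta/n$, because $L$ has sum zero on $D$.

For any $\beta$, Hölder's inequality and (3) yield
$$\Delta_\beta\le\sum_{i\in Z(B)}p_i(1-p_i)^{n-1-j}\le\Delta\Big(\frac N\Delta\Big)^{j/(n-1)}\le t^{j/s}\Delta.$$

It remains to prove (8). Taking $D'=D$ and $h\downarrow\kappa j$ in (10) shows that $u_\beta-u\le\kappa j\Delta_\beta$. Hence $L_\beta\ge0$ on the set $D'$ described in (8). If this set had density greater than $e^{-w}$, then $h=\kappa j+\alpha w$ would satisfy (9). But the left-hand side of (10) would be at least $h\Delta_\beta$, a contradiction. ∎

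Lemma 2 says that the upper tail of $K$ is light, while Lemma 1 says that it cannot be light unless $N$ is large. We make the comparison in two cases.

#### Step 3: The case $\ln t>s$

Put
$$m\triangleq\Big\lceil\frac{\ln t}s\Big\rceil,\qquad q\triangleq2m+1,\qquad\delta\triangleq\frac c{s^2}.$$
Then $2\le m\le2(\ln t)/s$, $\ \kappa/(n-1)\le64\delta$ and $\alpha/(n-1)\le80\delta/m$.

We first find a set on which the diagonal of $K$ is nearly constant. By (5) and (7), $\Delta_b$ has mean $\Delta$ and is at most $e^m\Delta$. Thus $\Pr\{\Delta_b\ge\Delta/2\}\ge e^{-m}/2$. Consequently, for some $\Delta^*\in\{\Delta,e\Delta,\dots,e^m\Delta\}$, the set
$$\{b\in D:\ \Delta^*/e\le\Delta_b\le\Delta^*\}$$
has density at least $e^{-2m}/2$ in $D$.

Delete from this set the elements of $B$ and all $b$ with $L(b)\ge4m\alpha\Delta/n$. By (8) with $j=0$, the deleted density is at most $st^{-3/5}+e^{-4m}$. The remaining set $A$ therefore has density at least $e^{-3m}$. On $A$ we have $|L|\le320\delta\Delta$, and $\delta\le1/s$. So (6) and the Cauchy–Schwarz inequality give
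$$\Delta^*/4\le K(b,b)\le2\Delta^*,\qquad|K(a,b)|\le2\Delta^*\qquad(a,b\in A).\tag{11}$$

Fix $b\in A$ and apply (8) to $\beta=(b)$. By (4) and the lower bound on $L$, the random variable in (8) is at least $K(a,b)-2\alpha\Delta/n$. Hence
$$\Pr_a\big\{K(a,b)\ge144\,\delta\Delta^*(1+w/m)\big\}\le e^{-w},\qquad0\le w\le\tfrac13\ln t.$$
A standard exponential variable has $L^q$-norm at most $q$. Using (11) on the remaining event of probability $t^{-1/3}$, we get
$$\big(\mathbb E_a\,\mathbf 1_A(a)K(a,b)_+^q\big)^{1/q}\le144\,\delta\Delta^*(1+q/m)+2\Delta^*t^{-1/(3q)}=O(\delta\Delta^*),$$
because $t^{-1/(3q)}\le e^{-s/15}\le\delta$.

From now on in this step, norms refer to the uniform measure on $A\times A$. Conditioning on $a\in A$ costs a factor of at most $e^{3m/q}\le e^{3/2}$, so
$$\|K_+\|_q=O(\delta\Delta^*).\tag{12}$$

On the other hand, $q$ is odd and $\mathbb EK^q\ge0$ by Lemma 1. Therefore $\mathbb EK_+^q\ge\frac12\mathbb E|K|^q$. The second part of Lemma 1 and (11) now give
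$$\|K_+\|_q\ge\frac12\|K\|_{2m}\ge\frac{\Delta^*}8\binom{N+m-1}m^{-1/(2m)}\ge\frac{\Delta^*}8\sqrt{\frac m{e(N+m)}}.$$
Comparing this with (12), and using that $\delta$ is small, we obtain
$$N=\Omega(m/\delta^2)=\Omega(s^3c^{-2}\ln t).$$

#### Step 4: The case $\ln t\le s$

Here a single new element has too small an effect, so we add a block of elements. Put
$$\ell\triangleq\Big\lceil\frac s{\ln t}\Big\rceil,\qquad r\triangleq n-\ell,\qquad\tau\triangleq\frac{\alpha\Delta}r.$$
Then $\ell\le2s/\ln t\le s/96$ and $\kappa\ell\le4\alpha$. By (7), $\Delta_\beta\le8\Delta$ for all $\beta$ of length at most $\ell$.

Let $a,b_1,\dots,b_\ell$ be independent and uniform in $D$. Use the subscript $j$ for the sequence $(b_1,\dots,b_j)$, and define
$$M_j(a)\triangleq L_j(a)+\frac{u_j-u}r.$$
By (4) and (5), $M_j(a)$ is a martingale in $j$, with overall mean zero and increments
$$d_j=K_j(a,b_{j+1})+\frac{L_j(b_{j+1})}r.$$

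*The final value is small.* If $(b_1,\dots,b_\ell)$ is admissible, then (8) gives
$$\Pr_a\{M_\ell\ge8\tau(4+w)\}\le e^{-w},\qquad0\le w\le\tfrac13\ln t.$$
The sequence fails to be admissible with probability at most $s^2/|D|\le t^{-1/3}$. In all cases, (4) and $L_j\le8\Delta$ show that $M_\ell\le16\Delta\le2\tau s\ln t$. Since $t^{-1/3}(s\ln t)^3=O(1)$, there is an absolute constant $C$ such that
$$\big(\mathbb E(M_\ell)_+^3\big)^{1/3}\le C\tau.\tag{13}$$

It follows that $\mathbb E|M_j|\le\mathbb E|M_\ell|\le2C\tau$. Since $L_j=M_j-\mathbb E_aM_j$, we also have $\mathbb E|L_j|\le4C\tau$. Put $y\triangleq192C\tau$ and
$$A_j\triangleq\{a\in D:\ |M_j(a)|\le y,\ |L_j(a)|\le y\}.$$
Markov's inequality gives $\Pr\{a\notin A_j\}\le1/32$.

*The increments are not small.* Fix $j<\ell$ and write $b=b_{j+1}$. Since $y/\Delta=O(1/\ln t)$, relations (5) and (6) yield
$$\mathbb E\,\mathbf 1_{A_j}(b)K_j(b,b)\ge\Delta-\frac{8\Delta}{32}-y\ge\frac\Delta2.$$
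Let $I$ be the indicator of the event $\{a,b\in A_j\}$. Given $b_1,\dots,b_j$, the kernel $IK_j$ has the form required in Lemma 1. That lemma and Jensen's inequality give
$$\mathbb E\,IK_j(a,b)^2\ge\frac{\Delta^2}{4N},\qquad\mathbb E\,IK_j(a,b)^3\ge0.\tag{14}$$

*Comparison.* Consider the convex functions
$$\psi(v)\triangleq(v+2y)_+^3,\qquad\chi(d)\triangleq(y+d)_+^3-y^3-3y^2d.$$
We have $\chi(d)\ge3yd^2+d^3$, with equality for $d\ge-y$. Put
$$\rho_j\triangleq\psi(M_j+d_j)-\psi(M_j)-\psi'(M_j)d_j.$$
By convexity, $\rho_j\ge0$.

Suppose that $I=1$. Then $M_j+2y\ge y$, and since $\psi''$ is nondecreasing, $\rho_j\ge\chi(d_j)$. Moreover, the convexity of $\chi$ and the bound $|L_j(b)|\le y$ imply
$$\chi(d_j)\ge2\chi\Big(\frac{K_j(a,b)}2\Big)-\chi\Big(-\frac{L_j(b)}r\Big)\ge\frac32yK_j(a,b)^2+\frac14K_j(a,b)^3-\frac{4y^3}{r^2}.$$

The martingale property and (14) now give
$$\mathbb E\psi(M_{j+1})-\mathbb E\psi(M_j)=\mathbb E\rho_j\ge\frac{3y\Delta^2}{8N}-\frac{4y^3}{r^2}.$$
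Sum over $j<\ell$. By (13), $\mathbb E\psi(M_\ell)\le27y^3$. Also $\psi\ge0$ and $\ell\le r^2$. Therefore $3\ell y\Delta^2/(8N)\le31y^3$, and so
$$N=\Omega\Big(\frac{\ell\Delta^2}{\tau^2}\Big)=\Omega\Big(\frac{\ell r^2}{\alpha^2}\Big)=\Omega\Big(\frac{s^3}{c^2}\ln t\Big).$$
This completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

The case $\varepsilon=0$ is Theorem 1. Let $\varepsilon>0$, suppose that $\varepsilon(X,T)\le\varepsilon$, and put
$$t'\triangleq\min\{t,\lfloor\varepsilon^{-1/(2s)}\rfloor\}\ge s^{10}.$$
Choose a uniformly random set of $t'$ columns. The expected number of its misclassified subsets of sizes $s$ and $s+c$ is at most
$$\varepsilon\Big[\binom{t'}s+\binom{t'}{s+c}\Big]<\varepsilon\,(t')^{2s}\le1.$$
Hence some $t'$ columns form a zero-error matrix. Apply Theorem 1 to it, and note that $\ln t'\ge\min\{\ln t,\frac1{4s}\ln\frac1\varepsilon\}$. ∎

### D. Proof of Theorem 3

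Put $\Lambda\triangleq\min\{\ln\frac1\varepsilon,16s\}$, so that $\Lambda\ge16\ln s$. Suppose that
$$\varepsilon(X,T)\le e^{-\Lambda},\qquad N\le\gamma\min\{t,(s/c)^2\Lambda\},$$
where $\gamma$ is a sufficiently small absolute constant. We construct a random $s$-set and a random $(s+c)$-set such that each test is at least as likely to be negative for the larger set as for the smaller one.

*Two weightings.* Put $k=\lfloor s/2\rfloor$ and $r=s-k$. Subtract from each row of $X$ its mean, and let $P$ be the orthogonal projector in $\mathbb R^t$ onto the span of the resulting vectors.

For a uniform $k$-set $B$, the covariance matrix of $\mathbf 1_B$ is at most $k/t$ times the identity. Since $P\mathbf 1=0$, the vector $v=P\mathbf 1_B$ satisfies $\mathbb E\|v\|^2\le kN/t$. By Markov's inequality, we can fix $B$ such that:

- $\|v\|^2\le4kN/t$;
- both error probabilities, conditioned on $\mathcal S\supseteq B$, are at most $4e^{-\Lambda}$.

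The vector $v+(k/t)\mathbf 1$ is the projection of $\mathbf 1_B$ onto a space that contains $\mathbf 1$ and all rows of $X$. It therefore has coordinate sum $k$ and is orthogonal to every row indexed by $Z(B)$. Define
$$\Gamma\triangleq\frac{16ct}s,\qquad f_1\triangleq1+\frac\Gamma kv_-,\qquad f_2\triangleq1+\frac\Gamma t+\frac\Gamma kv_+.$$
Each test $i\in Z(B)$ has the same total weight $\mu_i$ under $f_1$ and under $f_2$. The total weights of $[t]$ satisfy $F_2=F_1+\Gamma$.

Put $\eta^2\triangleq(\Gamma/k)^2\|v\|^2/t$. Then $\eta^2=O(\gamma\Lambda/s)$. For small $\gamma$ we thus have $4s\eta^2\le\Lambda/2$ and $F_1\le(1+\eta)t\le2t$. Moreover, every set $E$ of at most $2s$ elements satisfies
$$\sum_{a\in E}(f_2(a)-1)\le\frac{2s\Gamma}t+\frac\Gamma k\sqrt{2s}\,\|v\|\le\frac\Gamma4+\Gamma\sqrt{24\gamma}\le\frac\Gamma2.\tag{15}$$

*Two random sets.* Form $\mathcal S'$ by adding $r$ elements to $B$, one at a time and without replacement, with probabilities proportional to $f_1$. Form $\mathcal S''$ in the same way, adding $r+c$ elements according to $f_2$.

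Fix $i\in Z(B)$ and put $G_j=F_1-k-j$. Since $f_1\ge1$,
$$\Pr\{i\in Z(\mathcal S')\}\le\prod_{j=0}^{r-1}\Big(1-\frac{\mu_i}{G_j}\Big)_+.$$
By (15), after $j$ draws for $\mathcal S''$ the remaining weight is at least $G_j+\Gamma/2\ge G_j+c+\Gamma/4$. Put $\pi_j=\big(1-\mu_i/(G_j+\Gamma/4)\big)_+$, which is nonincreasing in $j$. Then
$$\Pr\{i\in Z(\mathcal S'')\}\ge\pi_0^c\prod_{j=0}^{r-1}\pi_j\ge\prod_{j=0}^{r-1}\pi_j^{1+c/r}\ge\prod_{j=0}^{r-1}\Big(1-\frac{\mu_i}{G_j}\Big)_+.$$
The last step uses Bernoulli's inequality and $(c/r)G_j\le\Gamma/4$. Summing over $i$, we get
$$\mathbb EU(\mathcal S')\le\mathbb EU(\mathcal S'').\tag{16}$$

*Both sets are usually classified correctly.* At each draw at least $t/2$ elements remain, and their weights are at least $1$. Hence the likelihood ratio of this draw with respect to a uniform draw has conditional second moment at most $1+2\eta^2$. The likelihood ratio of the whole sample has second moment at most $e^{4s\eta^2}\le e^{\Lambda/2}$.

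By the Cauchy–Schwarz inequality, each of $\mathcal S'$ and $\mathcal S''$ is misclassified with probability at most $2e^{-\Lambda/4}$. Since $1\le\theta\le N$, inequality (16) gives
$$\theta-2Ne^{-\Lambda/4}\le\theta-1+2Ne^{-\Lambda/4},$$
that is, $N\ge e^{\Lambda/4}/4$. However, $N\le\gamma s^2\Lambda\le8\gamma e^{\Lambda/4}$. This is a contradiction for $\gamma<1/32$. ∎

## VI. Conclusion

For $t\ge s^{10}$, the weight rule needs $\Theta(s^3c^{-2}\ln t)$ tests to be free of errors, and a Bernoulli matrix attains this order. In the range of Theorem 2 with $\varepsilon\ge t^{-s}$, the upper bound $O((s/c)^2\ln\frac1\varepsilon)$ of [1] cannot be lowered by more than a constant factor through a better matrix. Any further improvement has to change the decision rule.

Three questions remain open. Our bounds differ by a factor $O(\ln s)$ outside the cases listed in Corollary 2. We have proved no converse for $\varepsilon>s^{-16}$. Finally, our constants are not optimized, and we do not know whether the constant-weight ensemble of [2], [3] gives the best leading constant.
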